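# A short proof of the identifiability criterion for rank-$(1,L_r,L_r)$ decompositions with independent first factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a 3-tensor be a sum of terms $a_r\otimes X_r$, where the vectors $a_r$ are linearly independent and the matrices $X_r$ have ranks $L_r$ and are pairwise non-proportional. We give a short proof of the necessary and sufficient condition for this decomposition to be unique among those with ranks at most $L_r$. The criterion is the main theorem of Yang et al., with its conventions made explicit, and goes back to De Lathauwer. One nonzero term of a determinant matches any competing decomposition with the given one, and adding the ranks finishes the proof.

*Key words and phrases.* Multilinear rank, block term decomposition, identifiability, basis exchange.

## 1. Introduction

### 1.1. Content of the paper

Decompositions in terms of multilinear rank $(1,L_r,L_r)$ were introduced by De Lathauwer [2]. In source separation each term represents one source, so the sources can be recovered only if the tensor determines its terms.

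The main theorem of Yang, Che, Liu, Kang, Peng, Xiao and Cheng [11, Theorem 1.7] characterizes this uniqueness by the low-rank matrices in the span of the matrix factors. The criterion appears earlier, as a rank inequality, in De Lathauwer [3, Theorem 2.4]; see also [4, Section 2.1] and [10, Section 5]. For rank-one terms it is due to Jiang and Sidiropoulos [6]. Nakatsukasa, Soma and Uschmajew [8] study the related problem of finding a basis of least total rank in a space of matrices. Uniqueness among decompositions with different lists of ranks is considered in [5].

We give a self-contained proof that bounds only the *sum* of the competing ranks. This bound survives any renumbering of the competing terms, so we may put nonzero entries on the diagonal of the change-of-basis matrix. The criterion then applies to every row at once. No sorting by rank, induction, duality or algebraic geometry is needed.

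The ingredients are classical. Matching two bases through a determinant is the linear case of Brualdi's exchange theorem [1], and comparing weights along such a matching is standard for matroids [9]. The identity used for necessity is the one in [11].

### 1.2. Definitions

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\Sigma_{\le L}$ be the set of $J\times K$ matrices of rank at most $L$. The *slices* of $\mathcal X=[t_{ijk}]\in\mathbb K^{I\times J\times K}$ are the $I$ matrices $[t_{ijk}]_{j,k}$.

**Definition 1.1.** A *decomposition in rank-$(1,L_r,L_r)$ terms* is an expression
$$\mathcal X=\sum_{r=1}^R a_r\otimes X_r, \tag{1}$$
where $0\ne a_r\in\mathbb K^I$, the matrix $X_r\in\mathbb K^{J\times K}$ has rank $L_r\ge1$, and no two $X_r$ are proportional.

**Definition 1.2** (cf. [4, Definition 1.1]). Decomposition (1) is *essentially unique* if every expression
$$\mathcal X=\sum_{r=1}^R b_r\otimes Y_r \tag{2}$$
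with $\operatorname{rank}Y_r\le L_r$ for all $r$ has the same terms as (1), up to order. Zero terms are allowed in (2), so shorter expressions are included.

### 1.3. Main results

**Theorem 1.3.** *Assume that $a_1,\dots,a_R$ are linearly independent. Then (1) is essentially unique if and only if the following condition holds.*

> **(C)** *If $Y=w_1X_{j_1}+\dots+w_sX_{j_s}$, with distinct indices and nonzero coefficients, lies in $\Sigma_{\le L_{j_t}}$ for some $1\le t\le s$, then $Y$ is a multiple of one of $X_{j_1},\dots,X_{j_s}$.*

*Moreover, under (C), every expression (2) with $\sum_r\operatorname{rank}Y_r\le\sum_rL_r$ has the same terms as (1), up to order.*

**Remark 1.** Theorem 1.7 of [11] is printed with the hypothesis $I\ge R$ and with the following inclusion, which we read up to scalars and for all sets of indices:
$$\operatorname{span}\{X_{j_1},\dots,X_{j_s}\}\cap\Sigma_{\le L_{j_t}}\subset \mathbb KX_{j_1}\cup\dots\cup\mathbb KX_{j_s},\qquad 1\le t\le s. \tag{S}$$
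The proof there uses three conventions, which we have written into the statement:

- the $a_r$ are linearly independent;
- a competing matrix may have rank below $L_r$;
- in the necessity direction, $X_{j_t}$ occurs with nonzero coefficient.

Examples 1–3 show that the equivalence is false if any one of these is dropped. The next corollary determines exactly what (S) itself characterizes.

**Corollary 1.4.** *Assume that $a_1,\dots,a_R$ are linearly independent, and put $L=\max_rL_r$. Then (S) holds if and only if every expression (2) with all $\operatorname{rank}Y_r\le L$ has the same terms as (1), up to order. In particular, (S) implies essential uniqueness, and is equivalent to it when all $L_r$ are equal.*

For the generic statement, write $X_r=B_rC_r^T$ with $B_r\in\mathbb K^{J\times L_r}$ and $C_r\in\mathbb K^{K\times L_r}$. The following known result [4, Theorem 1.9] contains Theorem 1.9 of [11].

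**Corollary 1.5.** *If $I\ge R$, $J>\max_rL_r$ and $K\ge\sum_rL_r$, then (1) is essentially unique for all $(a_r,B_r,C_r)_{r=1}^R$ outside a set of Lebesgue measure zero.*

### 1.4. Outline of the paper

Section 2.1 proves Theorem 1.3 and gives the three examples. Sections 2.2 and 2.3 prove the corollaries. The separate statements in [11] on generic two-term decompositions and on orthogonal frames are not treated here.

## 2. The criterion of uniqueness

### 2.1. Proof of Theorem 1.3

*Proof.* $\Leftarrow$ Assume (C), and let (2) satisfy $\sum_r\operatorname{rank}Y_r\le\sum_rL_r$.

*Step 1: the $X_r$ are independent.* Otherwise, solve a nontrivial linear relation for a matrix of least rank occurring in it. By (C), that matrix is proportional to one of the others, contrary to Definition 1.1.

*Step 2: match the terms.* Since the $a_r$ are independent, the slices of $\mathcal X$ span the $R$-dimensional space $W=\operatorname{span}\{X_1,\dots,X_R\}$. By (2), the slices are combinations of $Y_1,\dots,Y_R$, so these $R$ matrices form a basis of $W$. Write $Y_r=\sum_jp_{rj}X_j$. Some term in the expansion of $\det[p_{rj}]$ is nonzero, so after renumbering the terms of (2),
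$$p_{rr}\neq0\qquad\text{for all }r.$$

*Step 3: add the ranks.* Now $X_r$ occurs in $Y_r$. By (C) and Step 1, either $\operatorname{rank}Y_r>L_r$, or $Y_r=p_{rr}X_r$ and $\operatorname{rank}Y_r=L_r$. Since $\sum_r\operatorname{rank}Y_r\le\sum_rL_r$, the second alternative holds for every $r$. Comparing the coefficients of $X_r$ in (1) and (2) gives $a_r=p_{rr}b_r$. Hence $b_r\otimes Y_r=a_r\otimes X_r$.

$\Rightarrow$ Suppose that $Y$ violates (C), so that $s\ge2$. After renumbering and scaling, $Y=X_1+\sum_{r\ge2}w_rX_r$ with $w_2\ne0$ and $\operatorname{rank}Y\le L_1$. Then
$$\mathcal X=a_1\otimes Y+\sum_{r\ge2}(a_r-w_ra_1)\otimes X_r \tag{3}$$
obeys the rank bounds. Its second term does not occur in (1), because $a_2-w_2a_1$ is not a multiple of any $a_r$. $\square$

**Remark 2.** By Step 1, (C) is equivalent to De Lathauwer's condition that
$$\operatorname{rank}\sum_rw_rX_r>\max\{L_r:w_r\ne0\}$$
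whenever at least two $w_r$ are nonzero. If the criterion is stated in this form, Step 1 is immediate.

**Remark 3.** The theorem is unchanged if competing expressions must have nonzero terms and pairwise non-proportional matrices. If the $X_r$ are independent, then (3) has these properties. If $\sum_rc_rX_r=0$ is a nontrivial relation, then $\sum_r(a_r+c_rv)\otimes X_r$ is a different expression with these properties for all but finitely many $v\in\mathbb K^I$.

In the examples, $E_{ij}$ denotes a matrix unit.

**Example 1.** The hypothesis $I\ge R$ cannot replace independence. The matrices $E_{11},E_{22}$ satisfy (C) and (S), but for every $a\ne0$,
$$a\otimes E_{11}+a\otimes E_{22}=a\otimes(E_{11}+E_{12})+a\otimes(E_{22}-E_{12}),$$
and all four matrices have rank one.

**Example 2.** Smaller ranks must be allowed; compare the discussion in [4, Section 1.1]. Take independent $a_1,a_2$ and
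$$X_1=\operatorname{diag}(1,1,1,0),\qquad X_2=\operatorname{diag}(0,1,1,1).$$
Both (C) and (S) fail, since $X_1-X_2$ has rank 2. However, a combination with two nonzero coefficients always has rank 2 or 4. The matrices of any expression (2) form a basis of $W$, as in Step 2. Hence (1) is the only expression with two matrices of rank exactly 3.

**Example 3.** Condition (S) is not necessary when the ranks differ. Take independent $a_1,a_2,a_3$ and
$$X_1=E_{11},\qquad X_2=E_{22},\qquad X_3=E_{33}+E_{44}.$$
The rank of $\sum_rw_rX_r$ is $\sum_{w_r\ne0}L_r$, so (C) holds and (1) is essentially unique. Yet $X_1+X_2$ lies in $\operatorname{span}\{X_1,X_2,X_3\}\cap\Sigma_{\le L_3}$, which violates (S).

### 2.2. Proof of Corollary 1.4

*Proof.* Assume (S), and let (2) have all ranks at most $L$. Since (S) implies (C), Steps 1 and 2 apply; they use no bound on the ranks of the $Y_r$. By (S) for the full set of indices, each $Y_r$ is a multiple of a single $X_j$. Thus $Y_r=p_{rr}X_r$, and comparing coefficients gives $b_r\otimes Y_r=a_r\otimes X_r$.

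Conversely, a matrix $Y$ violating (S) has rank at most $L$ and is a combination of at least two $X_j$ with nonzero coefficients. After renumbering and scaling, (3) is a different expression with all ranks at most $L$. $\square$

### 2.3. Proof of Corollary 1.5

*Proof.* Outside the zero set of a nonzero polynomial, the matrices $[a_1\ \cdots\ a_R]$, $C=[C_1\ \cdots\ C_R]$ and all $B_r$ have full column rank, and
$$\operatorname{rank}[B_i\ B_j]=\min(J,L_i+L_j)>L_i\qquad(i\ne j).$$
We have $\sum_rw_rX_r=[w_1B_1\ \cdots\ w_RB_R]\,C^T$, and right multiplication by $C^T$ preserves rank. So $\operatorname{rank}X_r=L_r$. If $w_iw_j\ne0$ with $i\ne j$, the combination has rank at least $\operatorname{rank}[B_i\ B_j]>L_i$. Therefore no two $X_r$ are proportional and (C) holds. Apply Theorem 1.3. $\square$

## 3. Conclusion

For independent first factors, the criterion follows from a nonzero term of a determinant and a sum of ranks.

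The sufficiency argument in [11] uses annihilators, inverts a transition matrix, and selects a row with two nonzero entries. That row represents a matrix of rank at most $L_r$ in which $X_r$ need not occur. The argument therefore needs (S), whereas the necessity argument yields only (C). Step 2 dispenses with the annihilators and the inversion, and its diagonal makes (C) suffice.

The greedy argument in [8, Section 2] sorts by rank, proceeds by induction, and determines the ranks of a least-rank basis. Under (C), Step 3 determines the matrices themselves without sorting or induction.

We were not able to consult the proofs in [3] and [10, Section 5], so we claim no line-by-line comparison with them. Related rank arguments, under direct-sum hypotheses, appear in [7, Section 5.1].
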